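# On the exact Chernoff ratio of spectral algorithms for stochastic blockmodel graphs with vertex covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When vertex covariates affect the edges of a network, one can embed the adjacency matrix as it stands or subtract the covariate effect first. Mu et al. compared these algorithms through the Chernoff information of Gaussian approximations, and gave a formula for balanced homogeneous blockmodels with one binary covariate. We determine the Chernoff information of the embeddings themselves, observed up to a rotation and a perturbation far below their sampling error. The result allows arbitrary block structure, discrete or continuous covariates, general links, and expected degrees from logarithmic to linear. It gives the exact error exponent of the best rule based on the embedding. For a categorical covariate, the two algorithms have the same exponent in the homogeneous balanced model, which corrects the earlier formula. Outside a degenerate case, subtraction can help only if the covariate is unbalanced within some block. A third embedding is optimal among all entrywise covariate adjustments, and attains the exponent of the whole graph whenever the block matrix is invertible.

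**Index Terms:** Spectral embedding, stochastic blockmodel, covariate adjustment, Chernoff information, large deviations.

## I. Introduction

Ties in a network often reflect both hidden communities and recorded attributes of the vertices. A stochastic blockmodel (SBM) with vertex covariates represents both effects, and spectral methods separate them consistently [2], [3]. Consistency does not tell us which matrix to embed. That requires a comparison of error rates.

Mu et al. [1] compare the embedding of the adjacency matrix with the embedding obtained after subtracting the covariate effect. Their main result, Theorem 2, is a formula for the ratio of the two Chernoff informations in the dense, balanced, homogeneous model with one binary covariate. It favors subtraction for most of the parameters they examine. Their criterion is due to Tang and Priebe [4], and has also been used to compare normalizations and edge transformations [5]–[7]. It replaces each embedded vertex by its Gaussian limit. Misclassification is a large deviation, however, and a central limit theorem does not determine its exponent.

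Exact rates are known for particular spectral procedures without covariates. Abbe et al. [8] treat the sign of the second eigenvector for two symmetric blocks. Zhang [9] treats $K$-means in homogeneous models, up to an additive polynomial term. Zhou [10] attains the oracle risk within a constant factor from eigenpairs and degrees, in sparse models of full rank. The last two papers reach sparser graphs than we do. A covariate effect makes the model rank deficient, so the embedding can lose information, and a converse specific to the embedding is needed. The closest work is that of Dhara et al. [11] on censored blockmodels of logarithmic degree. They show that linear thresholding of the eigenvectors of one matrix is usually suboptimal, while two matrices suffice.

We obtain the exact exponent for general adjusted embeddings, with a converse covering every measurable function of the embedded point cloud (Theorem 1). We then evaluate the Chernoff ratio in the homogeneous model with any number of covariate levels (Theorem 2), determine when subtraction can help (Theorem 3), and find the best adjustment (Theorem 4).

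The proofs use the leave-one-out method as in [8], the out-of-sample embedding studied in [12], the separation of rate-function level sets as in [11], and the reduction from clustering to testing of [13]. The main new step is the converse. We tilt the edges of one vertex under two hypotheses until the two entire embeddings agree to within the sampling error of a single row.

Section II defines the models and embeddings, and Section III the algorithms. Section IV states the results, and Section V discusses their scope. The proofs are in the appendices.

## II. Models and Spectral Methods

**Definition 1 (SBM with Vertex Covariates).** Let $K\ge2$, let $\mathcal Z$ be a compact metric space, and put $\mathcal S=[K]\times\mathcal Z$. Vertex $i$ has a deterministic *type* $\xi_i=(\tau_i,Z_i)\in\mathcal S$, consisting of its block and its covariate. Types may depend on $n$, and their empirical distribution converges weakly to $\pi$. The adjacency matrix is symmetric with zero diagonal, and independently for $i<j$,
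$$
\mathbf A_{ij}\sim\mathrm{Bernoulli}\big(\gamma_nQ(\xi_i,\xi_j)\big),
$$
where $Q$ is a continuous, symmetric, strictly positive kernel. We assume that $\gamma_n\in(0,1]$, that $\gamma_n\to\gamma$ with $\gamma\max Q<1$, and that
$$
m:=n\gamma_n\ge c_0\log n\quad\text{for some }c_0>0.
$$

We write $Q_s=Q(s,\cdot)$, and similarly for other kernels. Integrals and norms of functions on $\mathcal S$ are taken with respect to $\pi$.

**Example 1 (Categorical Model).** Let $\mathcal Z=[L]$ with $L\ge2$, let every $\pi_{kz}$ be positive, and let
$$
Q\big((k,z),(l,w)\big)=\mathbf B_{kl}+\beta\,\mathbf 1\{z=w\},
$$
where $\beta\neq0$ and $\mathbf B$ has distinct rows. The covariate is *balanced* if $\pi_{kz}$ does not depend on $z$. The blocks may still differ in size.

**Example 2 (Homogeneous Balanced Model).** In Example 1, let $\pi$ be uniform, and let $\mathbf B$ have diagonal entries $a$ and off-diagonal entries $b<a$. Theorem 2 of [1] concerns the case $L=2$, $\beta>0$, $\gamma_n=1$.

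**Definition 2 (Adjusted Spectral Embedding).** An *adjustment* is a pair of continuous symmetric kernels $W,H$ that depend only on the two covariates, with $W$ nowhere zero. Put $\mathbf M_{ii}=0$ and
$$
\mathbf M_{ij}=W(\xi_i,\xi_j)\mathbf A_{ij}-\gamma_nH(\xi_i,\xi_j),\qquad i\ne j.
$$
Let $\widehat{\mathbf D}$ contain, in decreasing order, the $d$ eigenvalues of $\mathbf M/m$ of largest magnitude, with orthonormal eigenvectors $\widehat{\mathbf U}$. The embedding is $\widehat{\mathbf X}=\sqrt n\,\widehat{\mathbf U}|\widehat{\mathbf D}|^{1/2}$.

This is the usual spectral embedding of $\mathbf M$ divided by $\sqrt{\gamma_n}$. Its population version comes from the kernel $N=WQ-H$, viewed as an operator on $L^2(\pi)$. List the eigenvalues of $N$ by decreasing magnitude, padding with zeros. We always choose $d$ with
$$
|\lambda_d|>|\lambda_{d+1}|. \tag{1}
$$
Let $\mathbf D$ contain $\lambda_1,\dots,\lambda_d$ in decreasing order, with $d_+$ positive and $d_-$ negative entries. Let $\varphi:\mathcal S\to\mathbb R^d$ collect corresponding orthonormal eigenfunctions, defined everywhere by $\mathbf D\varphi(s)=\int N_s\varphi$. They are continuous. Put
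$$
V=\{\theta^\top\varphi:\theta\in\mathbb R^d\},\qquad \nu=|\mathbf D|^{1/2}\varphi,\qquad \mathbb G=\mathrm O(d_+)\times \mathrm O(d_-).
$$

**Definition 3 (Observed Embedding).** The clustering step receives
$$
\mathbf Y=\widehat{\mathbf X}\mathbf R+\sigma_n\mathbf E,\qquad m^{-1}\ll\sigma_n\ll m^{-1/2}. \tag{2}
$$
Here $\mathbf R$ is uniform on $\mathbb G$, the entries of $\mathbf E$ are independent standard normal variables, and $\mathbf A,\mathbf R,\mathbf E$ are independent.

**Remark 1.** The rotation expresses the nonidentifiability of latent positions. The perturbation prevents a rule from decoding the graph from the trailing digits of its eigenvectors. It is negligible on the scale $m^{-1/2}$ of the central limit theorem [14], and our limits do not depend on its size within the range (2). All our upper bounds on errors also hold with $\sigma_n=0$.

## III. Model-based Spectral Inference

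We compare three embeddings in the categorical model. Each uses $d=\operatorname{rank}N$, so that $V$ is the column space of $N$.

**Algorithm 1 (no adjustment).** Embed $\mathbf M_{ij}=\mathbf A_{ij}$.

**Algorithm 2 (subtraction).** Embed $\mathbf M_{ij}=\mathbf A_{ij}-\gamma_n\beta\,\mathbf 1\{Z_i=Z_j\}$.

**Algorithm 3 (amplification).** For a constant $h>0$, embed
$$
\mathbf M_{ij}=\mathbf A_{ij}+(\mathbf A_{ij}+h\gamma_n)\,\mathbf 1\{Z_i=Z_j\}.
$$

The first two are the embeddings of [1]. As in the Chernoff analysis there, Algorithm 2 is given the true $\beta$, and an embedding is judged by the best subsequent rule, which may know the model parameters. In Algorithm 3, the double weight keeps edges to different covariate classes distinguishable, and the offset separates vertices with different covariates. Throughout, $h\ge h_0$, where $h_0$ is given by Theorem 4.

## IV. Spectral Inference Performance

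### A. Chernoff Ratio

*1) Main idea.* Row $i$ of the embedding records the sums $\sum_j\mathbf M_{ij}v(\xi_j)$ for $v\in V$. We show that, at the exponential scale, the whole point cloud says nothing more about vertex $i$. Two types are confused when these sums take a common value, and the exponent is the least entropy cost of making them do so.

*2) Mathematical details.* For laws $P,P'$ with densities $g,g'$, the Chernoff information and the Bayes error under equal priors are
$$
C(P,P')=\sup_{0<t<1}\Big[-\log\int g^t(g')^{1-t}\Big],\qquad e(P,P')=\frac12\int\min(g,g').
$$
Define
$$
\psi(p,x)=\gamma^{-1}\log\big(1+\gamma p(e^x-1)\big),
$$
read as $p(e^x-1)$ when $\gamma=0$. For types $s,s'$, put
$$
\Lambda_s(v)=\int\big[\psi(Q_s,W_sv)-H_sv\big],
$$
$$
C_{ss'}=\sup_{0<t<1}\ \sup_{v\in V}\Big[-t\Lambda_s\big((1-t)v\big)-(1-t)\Lambda_{s'}(-tv)\Big]. \tag{3}
$$

A *profile* is a continuous function $q>0$ on $\mathcal S$ with $\gamma q<1$. Two profiles $q,q'$ are *matched* for $s,s'$ if
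$$
\int(W_sq-H_s)\,v=\int(W_{s'}q'-H_{s'})\,v\qquad\text{for all }v\in V. \tag{4}
$$
Call $s,s'$ *compatible* if matched profiles exist. Taking $q=q'$ shows that types with the same covariate are always compatible, as are all pairs when there is no adjustment. All pairs are also compatible under Algorithm 2: for $(k,z)$ and $(l,w)$, take $q=Q_{(k,z)}$ and $q'=Q_{(k,w)}$.

**Theorem 1.** *In the setting of Definitions 1–3, fix the types of vertices $2,\dots,n$. Let $P_s$ be the law of the entire matrix $\mathbf Y$ when vertex 1 has type $s$. If $s,s'$ are compatible, then*
$$
\lim_{n\to\infty}\frac{C(P_s,P_{s'})}{m}=\lim_{n\to\infty}\frac{-\log e(P_s,P_{s'})}{m}=C_{ss'}.
$$
*For arbitrary $s,s'$, both lower limits are at least $C_{ss'}$.*

The kernel need not have finite rank. Thus Theorem 1 covers compactly supported continuous covariates and the logit link, two extensions proposed in [1, Section VI].

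From now on we consider the categorical model. Let $\rho$ be the minimum of $C_{ss'}$ over types in different blocks. Write $\rho_j^*$ for its value under Algorithm $j$. The *exact Chernoff ratio* is $\rho^*=\rho_1^*/\rho_2^*$.

The exponent $\rho$ also governs clustering when no labels are revealed. Let $\Xi_n$ be the set of type vectors whose counts are within $n/\log n$ of $n\pi$. Let $\ell$ be the fraction of misclassified vertices, minimized over permutations of the blocks, and put
$$
\mathcal R_n=\inf_{\widehat\tau}\ \max_{\xi\in\Xi_n}\ \mathbb E\,\ell\big(\widehat\tau(\mathbf Y),\tau\big).
$$
To orient an unlabeled point cloud, we ask that its symmetries be symmetries of the model.

**(S)** If $\mathbf R\in\mathbb G$ preserves the law of $\nu$ under $\pi$, then $\mathbf R^\top\nu(s)=\nu(\omega s)$ for all $s$, for some permutation $\omega$ of $\mathcal S$ that preserves $\pi,Q,W,H$ and maps blocks onto blocks.

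**Corollary 1.** *For every compatible pair $s,s'$ in different blocks, $\liminf m^{-1}\log\mathcal R_n\ge-C_{ss'}$. Under (S), $\limsup m^{-1}\log\mathcal R_n\le-\rho$.*

In particular, $\mathcal R_n=e^{-m(\rho+o(1))}$ for Algorithms 1 and 2 under (S).

### B. Two-block Rank One Model with One Binary Covariate

**Proposition 1.** *Let $K=L=2$, let $\pi$ be uniform, and let $\beta>0$ and $\mathbf B_{kl}=\varepsilon p_kp_l$ with $0<p_1<p_2$. Then $\rho^*\ge1$. Moreover, $\rho^*\to\infty$ as $\varepsilon\downarrow0$ with the other parameters fixed.*

The numerical calculation in [1, Section IV-B] gives a ratio below one over most of the range shown there. The exact ratio is never below one, and subtraction can cost an arbitrarily large factor in the exponent.

### C. $K$-block Homogeneous Model with One Categorical Covariate

Let $f_{p,p'}(x)=-\psi(p,-x)-\psi(p',x)$, and put
$$
\rho_{\rm blk}=\frac1{KL}\max_x\big[f_{a+\beta,b+\beta}(x)+(L-1)f_{a,b}(x)\big],
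$$
$$
\rho_{\rm cov}=\frac1{KL}\max_x\big[f_{a+\beta,a}(x)+(K-1)f_{b+\beta,b}(x)\big].
$$

**Theorem 2.** *In the model of Example 2, the following hold for all $K,L\ge2$.*

*(a) $\rho_1^*=\rho_2^*=\rho_{\rm blk}$, so $\rho^*=1$.*

*(b) If, as in [1], the minimum for Algorithm 1 is taken over all pairs of distinct types, the ratio is $\min\{1,\rho_{\rm cov}/\rho_{\rm blk}\}$.*

*(c) We have*
$$
\rho_3^*=\frac1{KL}\Big[\max_xf_{a+\beta,b+\beta}(x)+(L-1)\max_xf_{a,b}(x)\Big].
$$
*This is strictly larger than $\rho_{\rm blk}$ unless $\gamma(a+b+\beta)=1$.*

*(d) Condition (S) holds for Algorithm 2, and for Algorithm 1 if $\beta\ne a-b$.*

The additional pairs in (b) lie within one block, so confusing them causes no error in the block assignment.

**Remark 2 (Relation to Theorem 2 of [1]).** Take $L=2$ and $\gamma=1$. Write $\phi_a=a(1-a)$, $\phi_b=b(1-b)$ and $\phi_\beta=\beta(1-a-b-\beta)$. Replacing each $f$ by its second-order Taylor polynomial turns $2\rho_{\rm blk}$ and $2\rho_{\rm cov}$ into
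$$
\frac{(a-b)^2}{K(\phi_a+\phi_b+\phi_\beta)}\qquad\text{and}\qquad\frac{K\beta^2}{2D_4},
$$
where $D_4=2\phi_a+2(K-1)\phi_b+\beta[K-2a-2(K-1)b-K\beta]$. These are the two expressions that [1] obtains for Algorithm 1.

For Algorithm 2, [1] uses $(a-b)^2/[K(\phi_a+\phi_b)]$, the value for a graph sampled from $\mathbf B$. Subtracting a constant does not change the variance of an edge, so this denominator should also contain $\phi_\beta$. The omission produces the factor $(\phi_a+\phi_b)/(\phi_a+\phi_b+\phi_\beta)$ in their ratio.

**Example 3.** When $\gamma=0$, Theorem 2 gives
$$
\rho_1^*=\rho_2^*=\frac{\big(\sqrt{a+\beta/L}-\sqrt{b+\beta/L}\big)^2}{K},
$$
$$
\rho_3^*=\frac{(\sqrt{a+\beta}-\sqrt{b+\beta})^2+(L-1)(\sqrt a-\sqrt b)^2}{KL}.
$$
Take $m=\log n$, $K=L=2$ and $(a,b,\beta)=(16,1,96)$. Then $\rho_1^*=\rho_2^*=1/2$, and the minimax expected number of errors from either embedding is $n^{1/2+o(1)}$. In contrast $\rho_3^*>9/4$, so by Theorem 4 below the third embedding permits exact recovery with probability tending to one.

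### D. General $K$-block Model with One Categorical Covariate

**Theorem 3.** *Consider the model of Example 1.*

*(a) If the covariate is balanced, then for every $\mathbf B$ we have $\rho^*\ge1$ for all but at most one value of $\beta$. If $\mathbf B$ is positive semidefinite, no positive $\beta$ is an exception.*

*(b) For every $\pi$ under which the covariate is not balanced, there are a positive definite $\mathbf B$ and $\beta>0$ with $\rho^*<1$.*

*(c) Over models with $K=L=2$, the ratio $\rho^*$ has infimum $0$ and supremum $\infty$.*

Thus neither algorithm is always within a constant factor of the other. We next show that Algorithm 3 is at least as good as both.

Let $\mathcal B=\operatorname{range}\mathbf B+\mathbb R\mathbf 1\subseteq\mathbb R^K$. Let $\overline C_{ss'}$ be (3) with $W=1$, $H=0$, and $V$ replaced by all functions on $\mathcal S$. Let $\overline\rho$ be the minimum of $\overline C_{ss'}$ over distinct types with the same covariate. This is the usual oracle exponent for procedures that see all of $\mathbf A$ and $\mathbf Z$ (compare [13], [15]).

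**Theorem 4.** *For each model in Example 1 there is $h_0$ such that the following hold for all $h\ge h_0$. If $\gamma=1$ and $\mathbf B$ is positive semidefinite, one can take $h_0=2$.*

*(a) For every adjustment and every dimension satisfying (1),*
$$
\rho\le\rho_3^*\qquad\text{and}\qquad \mathcal R_n\ge e^{-m(\rho_3^*+o(1))}.
$$
*Algorithm 3 satisfies (S) and has $\mathcal R_n=e^{-m(\rho_3^*+o(1))}$.*

*(b) Every procedure based on $(\mathbf A,\mathbf Z)$ has maximal risk over $\Xi_n$ at least $e^{-m(\overline\rho+o(1))}$. If $\mathcal B=\mathbb R^K$, in particular if $\mathbf B$ is invertible or $K=2$, then $\rho_3^*=\overline\rho$.*

*(c) In general, $\rho_3^*=\overline\rho$ if and only if some pair $s,s'$ attaining $\rho_3^*$ satisfies*
$$
\log\frac{Q_{s'}(1-\gamma Q_s)}{Q_s(1-\gamma Q_{s'})}\in\mathcal B\otimes\mathbb R^L. \tag{5}
$$

## V. Discussion

For a balanced covariate, subtraction does not improve the error exponent, apart from the degenerate case in Theorem 3(a). This does not contradict the simulations of [1], which also reflect the mixture fitting and cluster merging steps used there. Reweighting can improve the exponent, and in dense positive semidefinite models one fixed transformation is optimal.

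The converse concerns the embedding at the precision (2), and we do not know how much finer that precision can be made. The rules attaining our exponents use the model parameters. We do not claim that a fitted Gaussian mixture attains them, although the converse applies to it. Estimated $\beta$, sublogarithmic degrees, and dimensions violating (1) are not treated.

## Appendix A. Embedding Geometry and Chernoff Information

Rows of matrices are written as column vectors, and $\|\cdot\|$ is the operator norm for matrices. Let $\boldsymbol\Phi$ have rows $\varphi(\xi_i)$, and put
$$
\mathbf X=\boldsymbol\Phi|\mathbf D|^{1/2},\quad \boldsymbol\Gamma=|\mathbf D|^{1/2}\mathbf D^{-1},\quad \overline{\mathbf M}_{ij}=\gamma_nN(\xi_i,\xi_j),\quad S_i=\boldsymbol\Phi^\top\mathbf M_i/m.
$$
If vertex $i$ has type $s$, independence and weak convergence give
$$
m^{-1}\log\mathbb E\,e^{m\theta^\top S_i}\to\Lambda_s(\theta^\top\varphi). \tag{6}
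$$

An event is *negligible* if its probability is eventually below $e^{-rm}$ for every fixed $r$. Since $n=e^{O(m)}$, a union of $n$ uniformly negligible events is negligible. All $o(\cdot)$ and $O(\cdot)$ bounds are deterministic and uniform in $i$. Because the sequence of type vectors is arbitrary, they are also uniform over $\Xi_n$.

### A. Auxiliary Results

For a profile $q$, let
$$
\mathrm{KL}_s(q)=\int\Big[q\log\frac q{Q_s}+\frac{1-\gamma q}{\gamma}\log\frac{1-\gamma q}{1-\gamma Q_s}\Big]\ge0,
$$
where the second term is read as $Q_s-q$ when $\gamma=0$. The integrand is the convex conjugate of $\psi(Q_s,\cdot)$. Hence
$$
\Lambda_s(v)\ge\int(W_sq-H_s)v-\mathrm{KL}_s(q), \tag{7}
$$
with equality for the profile $q=\partial_x\psi(Q_s,W_sv)$.

**Lemma 1.** *For compatible $s,s'$,*
$$
C_{ss'}=\inf_{q,q'\text{ matched}}\max\{\mathrm{KL}_s(q),\mathrm{KL}_{s'}(q')\}.
$$
*When $\mathcal S$ is finite and $\pi>0$, this holds with any subspace in place of $V$.*

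*Proof.* Let $F(t,v)$ be the bracket in (3). For any profiles, (7) gives
$$
F(t,v)\le t\,\mathrm{KL}_s(q)+(1-t)\mathrm{KL}_{s'}(q')-t(1-t)\int\big[(W_sq-H_s)-(W_{s'}q'-H_{s'})\big]v. \tag{8}
$$
The integral vanishes for matched profiles, which proves "$\le$".

Now fix matched $q,q'$. For small $\varepsilon>0$, the functions $q+\varepsilon W_sv/\|v\|$ with $0\ne v\in V$ are profiles with uniformly bounded $\mathrm{KL}_s$. Substituting them for $q$ in (8) shows that $F(t,v)\to-\infty$ as $\|v\|\to\infty$, locally uniformly in $t\in(0,1)$. The Hessian in $v$ is negative definite. Thus there is a unique maximizer $v_t$, which is continuous in $t$ by the implicit function theorem.

The first-order condition says that the profiles
$$
q_t=\partial_x\psi\big(Q_s,(1-t)W_sv_t\big),\qquad q_t'=\partial_x\psi\big(Q_{s'},-tW_{s'}v_t\big)
$$
are matched. They give equality in (8), so
$$
t\,\mathrm{KL}_s(q_t)+(1-t)\mathrm{KL}_{s'}(q_t')\le C_{ss'}.
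$$
If the two entropies agree for some $t$, we are done. Otherwise, by continuity, the same one is the larger for all $t$. Let its weight tend to one. ∎

**Lemma 2.** *Fix $c>0$ and $r\ge1$. Let $\mathbf T_0$ be symmetric, with $\|\mathbf T_0\|\le1/c$ and $\mathbf T_0e=0$ for a unit vector $e$. Suppose its $r$th largest eigenvalue is at least $c$ and exceeds the next by at least $c$. Let*
$$
\mathbf T=\mathbf T_0+e\mu^\top+\mu e^\top,
$$
*where $\mu\perp e$ and $\|\mu\|$ is sufficiently small. Let $(\mathbf U_0,\mathbf L_0)$ and $(\mathbf U,\mathbf L)$ be the top $r$ eigenpairs of $\mathbf T_0$ and $\mathbf T$, and put $x=\mathbf L_0^{-1/2}\mathbf U_0^\top\mu$. Then for some orthogonal $\mathbf R$,*
$$
\|\mathbf U\mathbf L^{1/2}\mathbf R-\mathbf U_0\mathbf L_0^{1/2}-ex^\top\|_F=O(\|\mu\|\,\|x\|).
$$
*The constants depend only on $c$ and $r$.*

*Proof.* Put $y=\mathbf L_0^{-1/2}x$, $\widetilde{\mathbf U}=\mathbf U_0+ey^\top$ and $\eta=\|\mu\|\|y\|$. Since $\mathbf U_0^\top e=0$ and $\|y\|\le\|\mu\|/c$,
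$$
\mathbf T\widetilde{\mathbf U}-\widetilde{\mathbf U}\mathbf L_0=\mu y^\top,\qquad \widetilde{\mathbf U}^\top\widetilde{\mathbf U}=\mathbf I+yy^\top=\mathbf I+O(\eta). \tag{9}
$$
Let $\mathbf U_\perp$ contain the remaining eigenvectors of $\mathbf T$. By Weyl's inequality, their eigenvalues are at distance at least $c/2$ from those in $\mathbf L_0$. Multiplying the first identity by $\mathbf U_\perp^\top$ and comparing entries gives $\|\mathbf U_\perp^\top\widetilde{\mathbf U}\|_F\le2\eta/c$. Therefore $\mathbf F=\mathbf U^\top\widetilde{\mathbf U}$ satisfies $\mathbf F^\top\mathbf F=\mathbf I+O(\eta)$, and $\mathbf F=\mathbf R+O(\eta)$ for its orthogonal polar factor $\mathbf R$.

Multiplying the same identity by $\mathbf U^\top$ gives $\|\mathbf L\mathbf F-\mathbf F\mathbf L_0\|_F\le\eta$. Dividing each entry by the sum of the square roots of its two eigenvalues gives $\|\mathbf L^{1/2}\mathbf F-\mathbf F\mathbf L_0^{1/2}\|_F\le\eta/\sqrt c$. Hence, with errors $O(\eta)$ in Frobenius norm,
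$$
\mathbf U\mathbf L^{1/2}\mathbf R\approx\mathbf U\mathbf L^{1/2}\mathbf F\approx\mathbf U\mathbf F\mathbf L_0^{1/2}\approx\widetilde{\mathbf U}\mathbf L_0^{1/2}=\mathbf U_0\mathbf L_0^{1/2}+ex^\top.\qquad∎
$$

The next lemma is a form of the standard convergence of kernel matrices (compare [16]).

**Lemma 3.** *Let $\mathbf M'$ be symmetric with $\|\mathbf M'-\overline{\mathbf M}\|\le5m^{3/4}$, and form $\mathbf X',\mathbf D'$ from it as in Definition 2. Then $\mathbf D'=\mathbf D+o(1)$, and the other eigenvalues of $\mathbf M'/m$ have magnitude at most $|\lambda_{d+1}|+o(1)$. For some $\mathbf R\in\mathbb G$,*
$$
\|\mathbf X'\mathbf R-\mathbf X\|_F+\|\mathbf X'(\mathbf D')^{-1}\mathbf R-\boldsymbol\Phi\boldsymbol\Gamma\|_F=o(\sqrt n).
$$

*Proof.* Write $\overline{\mathbf M}/m=\boldsymbol\Phi\mathbf D\boldsymbol\Phi^\top/n+\mathbf N'$. The matrix $n\mathbf N'$ samples the continuous kernel $N(s,u)-\varphi(s)^\top\mathbf D\varphi(u)$, which annihilates $\varphi$. Weak convergence gives, for each integer $k\ge1$,
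$$
\boldsymbol\Phi^\top\boldsymbol\Phi/n\to\mathbf I,\qquad \|\mathbf N'\boldsymbol\Phi\|_F^2/n\to0,\qquad \operatorname{tr}(\mathbf N')^{2k}\to\sum_{r>d}\lambda_r^{2k}.
$$
Letting $k\to\infty$ shows that $\|\mathbf N'\|\le|\lambda_{d+1}|+o(1)$. With $\mathbf U=\boldsymbol\Phi(\boldsymbol\Phi^\top\boldsymbol\Phi)^{-1/2}$ and $\boldsymbol\Pi=\mathbf I-\mathbf U\mathbf U^\top$, we obtain
$$
\|\mathbf M'/m-\mathbf U\mathbf D\mathbf U^\top-\boldsymbol\Pi\mathbf N'\boldsymbol\Pi\|=o(1).
$$
Weyl's inequality and (1) give the eigenvalue claims. Apply the Davis–Kahan theorem to each distinct eigenvalue in $\mathbf D$. The retained eigenvectors $\mathbf U'$ then satisfy $\mathbf U'\mathbf R=\mathbf U+o(1)$ for an orthogonal $\mathbf R$ commuting with $\mathbf D$. This gives the last claim. ∎

We use the following bound [17, Corollary 3.12 and Remark 3.13]. Suppose a symmetric $n\times n$ matrix has independent centered entries on and above the diagonal, bounded in magnitude by $b_*$, and the variances in each row sum to at most $\sigma_*^2$. Then its norm exceeds $c_1\sigma_*+t$ with probability at most $n\exp(-t^2/(c_1b_*^2))$, where $c_1$ is universal.

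It follows that $\|\mathbf M-\overline{\mathbf M}\|\le m^{3/4}$ outside a negligible event. Let $\mathbf M^{(i)}$ be $\mathbf M$ with row and column $i$ set to zero. Since $\|\overline{\mathbf M}_i\|=O(\sqrt m)$, outside the same event we have, for all $i$,
$$
\|\mathbf M_i\|\le2m^{3/4}\qquad\text{and}\qquad \|\mathbf M^{(i)}-\overline{\mathbf M}\|\le3m^{3/4}. \tag{10}
$$
Let $\mathcal E_i$ be the event that the second inequality holds. On $\mathcal E_i$, apply Lemma 3 to $\mathbf M^{(i)}$, and put
$$
\mathbf X^{(i)}=\mathbf X'\mathbf R,\qquad \mathbf G^{(i)}=\mathbf X'(\mathbf D')^{-1}\mathbf R,\qquad x_i=(\mathbf G^{(i)})^\top\mathbf M_i/m.
$$
The first two matrices depend only on $\mathbf M^{(i)}$, and their $i$th rows vanish.

Whenever (10) holds, Lemma 3 applies to both $\mathbf M^{(i)}$ and $\mathbf M$. Use Lemma 2 with $\mathbf T_0=\pm\mathbf M^{(i)}/m$ and $r=d_\pm$, omitting a sign if $d_\pm=0$. This yields $\mathbf R_i\in\mathbb G$ with
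$$
\|\widehat{\mathbf X}\mathbf R_i-\mathbf X^{(i)}-e_ix_i^\top\|_F=O\big(\|\mathbf M_i\|\,\|x_i\|/m\big). \tag{11}
$$

**Lemma 4.** *Outside a negligible event, there is $\mathbf R_0\in\mathbb G$ such that*
$$
\|\mathbf Y\mathbf R_0-\mathbf X\|_F=o(\sqrt n),\qquad \max_i\|\mathbf R_0^\top\mathbf Y_i-\boldsymbol\Gamma S_i\|=o(1).
$$
*The second conclusion persists, outside a negligible event, for all rotations within any prescribed distance $o(1)$ of $\mathbf R_0$.*

*Proof.* Put $\boldsymbol\Delta=\mathbf G^{(i)}-\boldsymbol\Phi\boldsymbol\Gamma$ on $\mathcal E_i$, and $\boldsymbol\Delta=0$ otherwise. It is independent of $\mathbf M_i$, and $\|\boldsymbol\Delta\|_F\le\delta_n\sqrt n$ for a positive sequence $\delta_n\to0$. Let
$$
b_i=1\vee\max_j\|\boldsymbol\Delta_j\|,\qquad w_j=\|\boldsymbol\Delta_j\|/b_i.
$$
Then $0\le w_j\le1$ and $\sum_jw_j\le\delta_nn$. Take $\theta=\log(1/\delta_n)$ and use $e^{\theta w_j}-1\le w_je^\theta$. The exponential Markov inequality gives
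$$
\mathbb P\Big(\sum_j\mathbf A_{ij}w_j>m/\sqrt\theta\ \Big|\ \mathbf M^{(i)}\Big)\le\exp\big(m\max Q-m\sqrt\theta\big).
$$
Since $|\mathbf M_{ij}|=O(\mathbf A_{ij}+\gamma_n)$, outside a negligible event we have (10) and
$$
\|x_i-\boldsymbol\Gamma S_i\|=o(1)\,b_i\qquad\text{for all }i. \tag{12}
$$

Let $\kappa=1\vee\max_j\|\widehat{\mathbf X}_j\|$. The right side of (11) is $O(m^{-1/4})\|x_i\|$. Row $i$ of (11) therefore gives $\|x_i\|\le2\kappa$. The other rows then give $\max_j\|\mathbf X_j^{(i)}\|\le2\kappa$, so $b_i=O(\kappa)$.

Let $\mathbf R_0$ be the rotation from Lemma 3 for $\mathbf M$. We have $\|x_i\|\le\|\mathbf G^{(i)}\|\|\mathbf M_i\|/m=o(\sqrt n)$. Thus both $\widehat{\mathbf X}\mathbf R_i$ and $\widehat{\mathbf X}\mathbf R_0$ are within $o(\sqrt n)$ of $\mathbf X$. As $\widehat{\mathbf X}^\top\widehat{\mathbf X}=n|\widehat{\mathbf D}|$, this forces $\mathbf R_i=\mathbf R_0+o(1)$. Combining this with (11) and (12),
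$$
\max_i\|\mathbf R_0^\top\widehat{\mathbf X}_i-\boldsymbol\Gamma S_i\|=o(1)\,\kappa. \tag{13}
$$

In particular, $\kappa=O(1+\max_i\|S_i\|)=O(1+\max_i\deg(i)/m)$. Also $\mathbb P(\deg(i)>rm)\le e^{O(m)-rm}$, uniformly in $r$. Hence $\{\kappa>r_n\}$ is negligible for every sequence $r_n\to\infty$. Taking $r_n$ to grow slowly enough turns any term $o(1)\kappa$ into $o(1)$. This handles both (13) and a change of $\mathbf R_0$ by $o(1)$.

Finally, absorb the random rotation in (2) into $\mathbf R_0$. By the Gaussian tail bound, all rows of $\sigma_n\mathbf E$ have norm at most $(m\sigma_n^2)^{1/4}=o(1)$ outside a negligible event. ∎

### B. Proof of Theorem 1

Since $\min(g,g')\le g^t(g')^{1-t}$, we have $C(P_s,P_{s'})\le-\log e(P_s,P_{s'})$. It therefore suffices to bound both the Chernoff information and the Bayes error from below.

*The Chernoff information.* Let $\widehat{\mathbf R}\in\mathbb G$ minimize $\sum_{j\ge2}\|\mathbf Y_j-\mathbf R\mathbf X_j\|^2$, and put $T=\boldsymbol\Gamma^{-1}\widehat{\mathbf R}^\top\mathbf Y_1$. This is the same function of $\mathbf Y$ under both hypotheses. Since $n^{-1}\sum_{j\ge2}\mathbf X_j\mathbf X_j^\top\to|\mathbf D|$, Lemma 4 gives $\widehat{\mathbf R}=\mathbf R_0+o(1)$, and then $T=S_1+o(1)$, outside a negligible event.

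Fix $t$ and $v=\theta^\top\varphi$. Let $\zeta$ be $m\theta^\top T$ clipped to $[-rm,rm]$. Hölder's inequality gives
$$
\int g^t(g')^{1-t}\le\big(\mathbb E_se^{(1-t)\zeta}\big)^t\big(\mathbb E_{s'}e^{-t\zeta}\big)^{1-t}.
$$
If $p_n$ is the probability of the negligible event, then
$$
\mathbb E_se^{(1-t)\zeta}\le e^{-(1-t)rm}+e^{o(m)}\,\mathbb E_se^{(1-t)m\theta^\top S_1}+e^{rm}p_n.
$$
For a large fixed $r$, this is at most $\exp(m\Lambda_s((1-t)v)+o(m))$ by (6). Likewise $\mathbb E_{s'}e^{-t\zeta}\le\exp(m\Lambda_{s'}(-tv)+o(m))$. Taking the supremum over $t$ and $v$ gives $\liminf C(P_s,P_{s'})/m\ge C_{ss'}$.

*The Bayes error.* Fix matched profiles $q,q'$. The matrix $\mathbf M^{(1)}$ has the same law under both hypotheses. Define $\mathcal E_1$, $\mathbf X^{(1)}$ and $\mathbf G=\mathbf G^{(1)}$ using type $s$, and use these same objects under both. Then $\mathbb P(\mathcal E_1)\to1$. The deterministic bound (11) holds under either hypothesis whenever (10) does. Condition on a value of $\mathbf M^{(1)}$ in $\mathcal E_1$. The estimates below are uniform in this value.

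Under type $s$, change the edge probabilities of vertex 1 to $\gamma_nq(\xi_j)$. By Lemma 3 and Cauchy–Schwarz, the mean of $x_1$ becomes
$$
\frac1n\sum_{j\ge2}\mathbf G_j\,(W_sq-H_s)(\xi_j)=\boldsymbol\Gamma\int(W_sq-H_s)\varphi+o(1).
$$
Do the same under $s'$ with $q'$. By (4), the two means differ by $o(1)$.

Replacing $q$ by $q+W_s\varphi^\top\theta$ changes the first mean by a linear function of $\theta$. Its matrix converges to $\boldsymbol\Gamma\int W_s^2\varphi\varphi^\top$, which is invertible. We can therefore choose $\theta=o(1)$ so that the two means are exactly equal. Their common value $\bar x$ is $O(1)$, and the modified function is still a profile for large $n$.

Under the first tilted law,
$$
\mathbb E\|x_1-\bar x\|^2=O\big(\gamma_n\|\mathbf G\|_F^2/m^2\big)=O(1/m),\qquad \mathbb E\|\mathbf M_1\|^2=O(m).
$$
The log-likelihood ratio of this law to the original one has tilted mean $m\,\mathrm{KL}_s(q)+o(m)$ and variance $O(m)$. By the Markov and Chebyshev inequalities, there is a set $\Omega$ of rows, of tilted probability at least $1/2$, on which
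$$
\|x_1-\bar x\|=O(m^{-1/2}),\qquad \|\mathbf M_1\|=O(\sqrt m),
$$
and the log-likelihood ratio is at most $m\,\mathrm{KL}_s(q)+o(m)$. The original probability of $\Omega$ is thus at least $\exp(-m\,\mathrm{KL}_s(q)-o(m))$. Construct $\Omega'$ in the same way for $s'$ and $q'$.

For every row in $\Omega$ or $\Omega'$, (11) gives
$$
\min_{\mathbf R\in\mathbb G}\|\widehat{\mathbf X}\mathbf R-\mathbf X^{(1)}-e_1\bar x^\top\|_F=O(m^{-1/2}). \tag{14}
$$
Take one row from each set. The law of $\mathbf Y$ given $\widehat{\mathbf X}$ is unchanged when $\widehat{\mathbf X}$ is multiplied by an element of $\mathbb G$. So we may align both embeddings as in (14), and then condition on a common value of the rotation in (2). The two laws become Gaussian, with covariance $\sigma_n^2\mathbf I$ and means at distance $O(m^{-1/2})$. Their Bayes error is at least
$$
\exp\big(-O(1+1/(m\sigma_n^2))\big)=e^{-o(m)},
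$$
because $m\sigma_n\to\infty$.

The functional $\int\min(g,g')$ is monotone, homogeneous and jointly concave. Averaging over the rotation, over the rows in $\Omega$ and $\Omega'$, and over $\mathbf M^{(1)}$ gives
$$
e(P_s,P_{s'})\ge\exp\big(-m\max\{\mathrm{KL}_s(q),\mathrm{KL}_{s'}(q')\}-o(m)\big).
$$
Lemma 1 completes the proof. ∎

### C. Proof of Corollary 1

*Lower bound.* Start from a type vector whose counts are within one of $n\pi$. Choose a set $\mathcal D$ of $\lfloor n/(2\log n)\rfloor$ vertices, and redraw their types independently and uniformly from $\{s,s'\}$. The result lies in $\Xi_n$.

Relabel any estimate by the permutation that agrees best with the fixed blocks outside $\mathcal D$. If $\ell<\pi_{\min}/4$ and $n$ is large, this permutation is the one attaining $\ell$. In all cases, therefore, $\ell$ is at least $\pi_{\min}/4$ times the error fraction of the relabeled estimate. Given all other types, a vertex of $\mathcal D$ is misclassified with probability at least $e^{-m(C_{ss'}+o(1))}$, by Theorem 1. Summing over $\mathcal D$ proves the bound, since $|\mathcal D|/n=e^{-o(m)}$.

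*Upper bound.* We may assume $\rho>0$. Fix $0<r<\rho$, and put
$$
I_s(x)=\sup_\theta\big[\theta^\top x-\Lambda_s(\theta^\top\varphi)\big],\qquad F_s=\{x:I_s(x)\le r\}.
$$
The sets $F_s$ are compact and nonempty. For every $x$, the bracket in (3) is at most $tI_s(x)+(1-t)I_{s'}(x)$. Hence sets belonging to different blocks are disjoint, and are separated by more than $4\delta$ for some $\delta>0$.

The limit in (6) is finite for all $\theta$. The Gärtner–Ellis upper bound [18, Theorem 2.3.6] then gives $\limsup m^{-1}\log\mathbb P(S_i\in F)\le-\inf_FI_s$ for closed $F$, when $\xi_i=s$. In particular,
$$
\mathbb P\big(\operatorname{dist}(S_i,F_{\xi_i})\ge\delta\big)\le e^{-m(r-o(1))}. \tag{15}
$$

Choose $(\widehat{\mathbf R},\widehat\xi)\in\mathbb G\times\Xi_n$ to minimize $\sum_i\|\widehat{\mathbf R}^\top\mathbf Y_i-\nu(\widehat\xi_i)\|^2$. Assign vertex $i$ to the block of the set $F_s$ nearest to $\boldsymbol\Gamma^{-1}\widehat{\mathbf R}^\top\mathbf Y_i$.

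Outside a negligible event, the minimum is $o(n)$ by Lemma 4. So $\mathbf R_0^\top\widehat{\mathbf R}$ moves the law of $\nu$ by $o(1)$ in Wasserstein distance. By compactness of $\mathbb G$, it is within $o(1)$ of some $\mathbf R$ that preserves this law. Such an $\mathbf R$ commutes with the second moment $|\mathbf D|$. Since it lies in $\mathbb G$, it also commutes with $\boldsymbol\Gamma$.

Let $\omega$ be given by (S). Then $\varphi(\omega u)=\mathbf R^\top\varphi(u)$, so $\Lambda_{\omega s}(\theta^\top\varphi)=\Lambda_s((\mathbf R\theta)^\top\varphi)$ and $F_{\omega s}=\mathbf R^\top F_s$. Lemma 4 gives
$$
\boldsymbol\Gamma^{-1}\widehat{\mathbf R}^\top\mathbf Y_i=\mathbf R^\top S_i+o(1).
$$
Every vertex avoiding the event in (15) is therefore assigned to the block of $\omega\xi_i$. Since $\omega$ permutes the blocks, $\mathcal R_n\le e^{-m(r-o(1))}$. Let $r\uparrow\rho$. ∎

## Appendix B. Chernoff Ratio in the Categorical Model

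Let $1_k$ and $1^z$ be the indicators of block $k$ and of covariate value $z$, with masses $\pi_k$ and $\pi^z$. Let $\mathbf J$ denote an all-ones matrix. Write $V_j$ and $C^{(j)}_{ss'}$ for the objects of Algorithm $j$. We use two facts repeatedly.

**Column spaces.** We have $\operatorname{range}(\mathbf B+c\mathbf J)=\mathcal B$ for all real $c$ with at most one exception. Indeed, comparing null spaces shows that failure requires a vector $x$ with $\mathbf 1^\top x=1$ and $\mathbf Bx=-c\mathbf 1$. For two such pairs $(x,c)$ and $(x',c')$, we get $c=-x^\top\mathbf Bx'=c'$. The exceptional value is $-x^\top\mathbf Bx$, which is nonpositive if $\mathbf B$ is positive semidefinite.

Write $Q=\mathbf B\otimes\mathbf J+\beta\,\mathbf J\otimes\mathbf I$ and split $\mathbb R^L=\mathbb R\mathbf 1\oplus\mathbf 1^\perp$. On the two corresponding subspaces, $Q$ acts on the block coordinate by $L\mathbf B+\beta\mathbf J$ and by $\beta\mathbf J$. Thus, unless $\beta/L$ is exceptional,
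$$
V_1=V_2+\operatorname{span}\{1^z:z\in[L]\},\qquad\text{where } V_2=\operatorname{range}\mathbf B\otimes\mathbf 1. \tag{16}
$$

**Balanced covariates.** If the covariate is balanced and $v\in V_2$, the offset of Algorithm 2 is $\int H_sv=(\beta/L)\int v$. It does not depend on $s$, so it cancels in (3). The two algorithms then maximize the same expression, over $V_2$ and $V_1$ respectively. Under (16),
$$
C^{(2)}_{ss'}\le C^{(1)}_{ss'}\qquad\text{for all }s,s'. \tag{17}
$$

The ratio $\rho^*$ is always well defined. Lemma 1 makes $\rho_1^*$ and $\rho_2^*$ finite. Also $\rho_2^*>0$: the gradient in $v$ of the bracket in (3) at $v=0$ is $t(1-t)(N_{s'}-N_s)\in V$, and the rows of $\mathbf B$ are distinct.

### A. Proof of Proposition 1

The inequality $\rho^*\ge1$ follows from (17).

For Algorithm 2, take $s=(1,z)$ and $s'=(2,z)$. The function $Q_s-Q_{s'}$ depends only on the block and is $O(\varepsilon)$. Hence, for small $\varepsilon$,
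$$
q=Q_s,\qquad q'=Q_{s'}+2(Q_s-Q_{s'})1^z
$$
are matched profiles. The second differs from $Q_{s'}$ only where $Q_{s'}$ is near $\beta$. Lemma 1 gives $\rho_2^*=O(\varepsilon^2)$.

For Algorithm 1, take $s=(1,z)$, let $w\ne z$, and use $t=1/2$ and $v=2x1^w$ in (3). If $s'=(2,z)$, the bracket equals
$$
\tfrac\varepsilon2\big[\alpha_1(1-e^x)+\alpha_2(1-e^{-x})\big]+O(\varepsilon^2),\qquad \alpha_k=p_k(p_1+p_2)/4.
$$
For $e^{2x}=\alpha_2/\alpha_1$, this is $\frac\varepsilon2(\sqrt{\alpha_1}-\sqrt{\alpha_2})^2+O(\varepsilon^2)$. If $s'=(2,w)$ and $x=1$, the bracket tends to $-\psi(\beta,-1)/4>0$. Thus $\rho_1^*\ge c\varepsilon$ for some $c>0$ and all small $\varepsilon$. ∎

### B. Proof of Theorem 2

Both $\mathbf B$ and $\mathbf B+(\beta/L)\mathbf J$ are positive definite, because $a>b>0$ and $b+\beta>0$. So (16) and (17) hold, and $V_2$ consists of all functions of the block. Each $f_{p,p'}$ is strictly concave and tends to $-\infty$ in both directions, so all the maxima exist.

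(a) Let $s,s'$ lie in blocks $k\ne l$. Let $x$ attain $\rho_{\rm blk}$, and put $v_0=x(1_l-1_k)$. At $t=1/2$ and $v=2v_0$, the bracket in (3) equals $\rho_{\rm blk}$, whatever the two covariates are. Thus $\rho_1^*\ge\rho_2^*\ge\rho_{\rm blk}$.

For the reverse inequality, consider Algorithm 1 with $s=(k,z)$ and $s'=(l,z)$. Let $q=\partial_x\psi(Q_s,v_0)$, and obtain $q'$ from $q$ by exchanging blocks $k$ and $l$. The exchange preserves the integral over each covariate class. The first-order condition for $x$ is $\int q\,(1_l-1_k)=0$, so the exchange also preserves the integral over each block. By (16), $q$ and $q'$ are matched. Symmetry and equality in (7) give
$$
\mathrm{KL}_{s'}(q')=\mathrm{KL}_s(q)=\int qv_0-\Lambda_s(v_0)=\rho_{\rm blk}.
$$
Lemma 1 yields $\rho_1^*\le\rho_{\rm blk}$.

(b) Let $s=(k,z)$ and $s'=(k,w)$ with $z\ne w$. Repeat both bounds for Algorithm 1 with $v_0=x(1^w-1^z)$, where $x$ attains $\rho_{\rm cov}$, exchanging covariate classes instead of blocks. This gives $C^{(1)}_{ss'}=\rho_{\rm cov}$.

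(c) Theorem 4(b), proved independently below, gives $\rho_3^*=\overline\rho$. For $s=(k,z)$ and $s'=(l,z)$, repeat (a) with a separate maximizer $x$ on each covariate class. The first-order conditions now give $q=q'$, so $\overline C_{ss'}$ has the stated value.

The unique maximizer of $f_{p,p'}$ satisfies $e^{2x}=1+(p-p')/[p'(1-\gamma p)]$. Hence $\rho_3^*=\rho_{\rm blk}$ exactly when
$$
(b+\beta)\big(1-\gamma(a+\beta)\big)=b(1-\gamma a),
$$
that is, when $\beta[1-\gamma(a+b+\beta)]=0$.

(d) For Algorithm 2, a rotation in (S) permutes the $K$ distinct block positions. Apply this permutation to the blocks and leave the covariates fixed.

For Algorithm 1, all types have distinct positions, so the rotation permutes the types. This permutation preserves $Q(s,u)=\nu(s)^\top\operatorname{sgn}(\mathbf D)\nu(u)$. If $\beta\ne a-b$, two distinct types share a block exactly when $Q(s,u)=a$. So blocks are mapped onto blocks. ∎

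### C. Proof of Theorem 3

Part (a) follows from (17) and the description of the exceptional value.

For the other parts, consider either algorithm when $Q=1/2+O(\varepsilon)$ and $\beta=O(\varepsilon)$. Put $\varsigma=(2-\gamma)/4$ and $\Delta=N_{s'}-N_s\in V$. We claim that
$$
C_{ss'}=\frac{\|\Delta\|^2}{8\varsigma}+O(\varepsilon^3). \tag{18}
$$
For $v=O(\varepsilon)$ we have $\Lambda_s(v)=\int N_sv+\varsigma\|v\|^2/2+O(\varepsilon^3)$. Taking $t=1/2$ and $v=\Delta/\varsigma$ in (3) gives the lower bound. The profiles $Q_s+\Delta/2$ and $Q_{s'}-\Delta/2$ are matched, and both entropies have the form on the right of (18). Lemma 1 gives the upper bound.

(b) Choose $k,z,w$ with $\theta:=\pi_{kw}-\pi_{kz}>0$, and choose $l\ne k$. Set
$$
\mathbf B=\tfrac12\mathbf J+\varepsilon\operatorname{diag}(c_1,\dots,c_K),\qquad \beta=\theta\varepsilon,
$$
where $c_k=1$, $c_l=0$, and $c_j=\pi_j^{-1/2}$ otherwise. This matrix is positive definite.

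For Algorithm 2, the least value of $\|\Delta\|^2$ over different blocks is $\varepsilon^2\pi_k$. For Algorithm 1, the pair $(k,z),(l,w)$ has
$$
\|\Delta\|^2=\varepsilon^2\|1_k+\theta(1^z-1^w)\|^2\le\varepsilon^2(\pi_k-\theta^2).
$$
By (18), $\rho^*<1$ for small $\varepsilon$.

(c) The supremum follows from Proposition 1. For the infimum, take $\mathbf B=\frac12\mathbf J+\varepsilon\mathbf I$, $\beta=\varepsilon$, $\pi_{12}=\pi_{21}=\delta$ and $\pi_{11}=\pi_{22}=\frac12-\delta$. Algorithm 2 has $\|\Delta\|^2=\varepsilon^2$ for all pairs in different blocks. Algorithm 1 has $\|\Delta\|^2=8\delta\varepsilon^2$ for the pair $(1,2),(2,1)$. Let $\varepsilon\to0$ and then $\delta\to0$. ∎

### D. Proof of Theorem 4

Put $V^\circ=\mathcal B\otimes\mathbb R^L$. Let $C^\circ_{ss'}$ be (3) with $W=1$, $H=0$ and the space $V^\circ$. Let $\rho^\circ$ be its minimum over distinct types with the same covariate. It is finite by Lemma 1.

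(a) For any adjustment and any fixed $w$, the function $l\mapsto N((k,z),(l,w))$ is a multiple of row $k$ of $\mathbf B$ plus a constant. Hence $V\subseteq V^\circ$ in every dimension satisfying (1). Moreover, $V^\circ$ is closed under multiplication by functions of the covariate.

If $s,s'$ share a covariate, then $W_s=W_{s'}$ and $H_s=H_{s'}$. The offsets cancel in (3), and the substitution $v\mapsto W_sv$ gives
$$
C_{ss'}\le C^\circ_{ss'},\qquad\text{with equality if }V=V^\circ. \tag{19}
$$
These pairs are compatible. Thus every adjustment has $\rho\le\rho^\circ$, and Corollary 1 gives $\mathcal R_n\ge e^{-m(\rho^\circ+o(1))}$.

For Algorithm 3,
$$
N=\mathbf B\otimes(\mathbf I+\mathbf J)+(2\beta+h)\,\mathbf J\otimes\mathbf I.
$$
On the eigenspace of $\mathbf I+\mathbf J$ with eigenvalue $\alpha\in\{1,L+1\}$, this acts on the block coordinate by $\alpha\mathbf B+(2\beta+h)\mathbf J$. For large $h$ both matrices have range $\mathcal B$, so $V_3=V^\circ$.

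Now let $s$ have covariate $z$ and let $s'$ have a different covariate. Taking $t=1/2$ and $v=-2x1^z$ with $x>0$ gives
$$
C^{(3)}_{ss'}\ge\tfrac12\pi^z\big[hx-\psi(\max Q,x)\big]. \tag{20}
$$
For $x=1$ and large $h$, this exceeds $\rho^\circ$. Hence $\rho_3^*=\rho^\circ$, and the minimum is attained only by pairs sharing a covariate.

To verify (S), take $h\ge\max Q$. Then $N(s,u)>h$ exactly when $s$ and $u$ share a covariate, and the rows of $N$ are distinct. A rotation in (S) therefore permutes the types while preserving $\pi$ and $N$. The permutation preserves equality of covariates, hence $W$, $H$ and $Q$, and hence the kernel $\mathbf B_{kl}$. Since the rows of $\mathbf B$ are distinct, it maps blocks onto blocks. Corollary 1 now gives the risk of Algorithm 3.

If $\gamma=1$, then $|\beta|<1$, $\max Q<1$, and $\psi(\max Q,x)\le x$ for $x>0$. For $h\ge2$, we have $2\beta+h>0$, and the right side of (20) is unbounded in $x$. So $h_0=2$ suffices when $\mathbf B$ is positive semidefinite.

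(b) Let $s,s'$ attain $\overline\rho$. With all functions in place of $V$, matched profiles are equal. Tilt the edges of vertex 1 to a common profile $q$, as in the proof of Theorem 1. With tilted probability at least $1/2$, the log-likelihood ratios against both hypotheses are at most $m\max\{\mathrm{KL}_s(q),\mathrm{KL}_{s'}(q)\}+o(m)$. By Lemma 1, the Bayes error based on $\mathbf A$ is therefore at least $e^{-m(\overline\rho+o(1))}$. The reduction in the proof of Corollary 1 leaves $\mathbf Z$ fixed for this pair, so it gives the asserted bound.

If $\mathcal B=\mathbb R^K$, then $V^\circ$ contains all functions and $\rho^\circ=\overline\rho$. For $K=2$, the only alternative is $\operatorname{range}\mathbf B\subseteq\mathbb R\mathbf 1$, which would make the rows of $\mathbf B$ equal.

(c) For each $t\in(0,1)$, the function
$$
x\mapsto-t\psi\big(p,(1-t)x\big)-(1-t)\psi(p',-tx)
$$
has the unique maximizer $x=\log\frac{p'(1-\gamma p)}{p(1-\gamma p')}$. Its maximum tends to zero as $t$ tends to $0$ or $1$. Together with the decay in $v$ shown in the proof of Lemma 1, this implies that the supremum defining $C^\circ_{ss'}$ is attained. Hence $C^\circ_{ss'}\le\overline C_{ss'}$, with equality exactly when (5) holds.

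If a pair attaining $\rho^\circ$ satisfies (5), then $\rho^\circ=\overline C_{ss'}\ge\overline\rho\ge\rho^\circ$. Conversely, if $\rho^\circ=\overline\rho$, then any pair attaining $\overline\rho$ has $C^\circ_{ss'}=\overline C_{ss'}=\rho^\circ$. It therefore attains $\rho_3^*$ and satisfies (5). ∎
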